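# Same-Sample Tuning in Kernel Specification Tests: A Finite-Sample Wilks Inequality for Sums of Nested Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the cost of tuning a kernel specification test on the sample used for testing. The kernel is a sum of $k$ components, each chosen from a nested family such as a ridge path. The statistic is the kernel ridge regression quadratic form minus a log-determinant, maximized over all $k$ choices. For Gaussian errors with known variance, we prove that its null tail is at most $C_k$ times the $\chi^2_{2k}$ tail, for every sample size, design and kernel. Here $C_k=1$ if $k\le2$ or if the kernel matrices commute, and $C_k\le(8k)^{3k}$ in general. For commuting kernels, the largest improvement in Mallows' criterion is stochastically dominated by $2\sigma^2\chi^2_{2k}$. Both chi-square laws are attained in the limit by suitable nested families. Any selector can therefore be applied to the testing sample, with a critical value in closed form. Self-normalized versions allow unknown heteroskedasticity and estimated parameters. They are valid asymptotically when the ridge parameters are bounded below, and in finite samples under symmetric errors, at the price of two explicit constants. No design-free bound exists when the bandwidth and the ridge parameter of one Gaussian kernel are both maximized over, but one holds when the bandwidth is averaged.

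## 1 Introduction

Consider observations $S_i=(Y_i,X_i)$, $i=1,\dots,n$, a residual function $\varepsilon(S;\theta)$, and the hypothesis
$$
H_0:\quad \mathbb E[\varepsilon(S;\theta_0)\mid X]=0\ \text{ a.s. for some }\theta_0\in\Theta .
$$
A kernel test regresses the residuals on the covariates by kernel ridge regression (KRR) and rejects when the fit is large. Its power depends on the kernel and on the ridge parameter, so one would like the data to choose them.

**The tuning problem.** Li (2025) makes this choice by cross-validation on a separate subsample. He derives the null limit of the cross-validation criterion, a Gaussian chaos that depends on the kernel spectrum, and lists selection without sample splitting as an open problem.

We ask how much same-sample tuning can inflate the statistic at worst. Resampling can calibrate one procedure on one design, but it does not answer this question. The answer might depend on the sample size, the dimension, the spectra and the number of candidates. We show that, for sums of nested families of kernels, it depends only on the number of families.

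**Related work.** Tests that avoid splitting usually maximize or aggregate over a finite grid and calibrate the result by resampling or by a union bound (Horowitz and Spokoiny, 2001; Guerre and Lavergne, 2005; Schrab et al., 2023; Sang, Lin and Zhu, 2026). Kübler et al. (2020) condition on the selection event for asymptotically normal base statistics.

For one fixed kernel, the log-determinant bound used below is the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). For one family of ordered smoothers, Kneip (1994) and Bellec and Yang (2020) obtain bounds that do not depend on the size of the family, with unspecified constants. The bounds of Arlot and Bach (2009) and Feng and Simon (2019), which allow several tuning parameters, carry logarithmic factors in the sample size or in the number of candidates.

When each family is a ridge path, our statistic is the likelihood ratio statistic for $k$ variance components with known error variance. The chi-bar-square limit of Self and Liang (1987) requires regularity that kernel models often lack, and the exact null law depends on the design (Crainiceanu and Ruppert, 2004). A finite-sample comparison with $\chi^2_{2k}$ is known for the multinomial likelihood ratio, at the level of moment generating functions (Agrawal, 2020).

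**Contribution 1: a Wilks inequality.** For Gaussian errors with known variance, the null tail of the statistic maximized over $k$ nested families is at most $C_k\,\mathbb P(\chi^2_{2k}>\cdot)$ (Theorem 1). We obtain $C_k=1$ for any two families, and for any number of commuting families. The law $\chi^2_{2k}$ cannot be reduced (Theorem 3). In these cases a nested tuning parameter costs exactly two degrees of freedom in the worst case. For three or more noncommuting families we obtain the same tail with a constant that is far from sharp.

**Contribution 2: the worst-case null law of the selection criterion.** Under the same error assumption, and for $k$ commuting families, the largest improvement in Mallows' criterion is dominated by $2\sigma^2\chi^2_{2k}$ (Theorem 2). This too is sharp.

**Contribution 3: validity, power and limits.** Self-normalization carries the inequality to heteroskedastic models with estimated parameters (Proposition 1 and Theorem 4). A power bound compares the test with all sample-splitting tests (Proposition 2). A counterexample shows that monotonicity in each tuning parameter is not enough (Proposition 3).

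**The method and its sources.** For one family, we combine Anderson's (1955) inequality with the first-passage argument for demimartingales of Newman and Wright (1982). Ming et al. (2026) recently used that argument to show that a betting fraction can be optimized at no cost. For several families, we apply the argument to the envelope of the densities over the remaining parameters. This envelope need not be integrable, so we truncate it as in the extended Ville inequality (Robbins, 1970; Wang and Ramdas, 2024). Its integral is the Shtarkov integral, whose behavior under contractions of a Gaussian mean is studied by Mourtada (2023).

The new steps show that the envelope, or a majorant of it, loses mass on acceptance regions when a further component is added. One of them shows that the envelope of nested Gaussian densities is a sum of even log-concave functions, and hence unimodal in the sense of Kanter (1977).

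**Notation.** We write $\preceq$ for the positive semidefinite order, $\varphi_\Sigma$ for the $N(0,\Sigma)$ density, $\varphi=\varphi_I$, and $\Phi$ for the standard normal distribution function. For $x\ge0$,
$$
\bar F_k(x):=\mathbb P(\chi^2_{2k}>2x)=e^{-x}\sum_{i=0}^{k-1}\frac{x^i}{i!}.
$$
Finite-sample statements are conditional on the covariates.

**Section 2** states the finite-sample results. **Section 3** treats estimation effects and heteroskedasticity. **Section 4** studies power and the bandwidth, and **Section 5** concludes. All proofs are in the Appendix.

## 2 Test Statistics and Their Finite-Sample Properties

This section defines the statistic, bounds its null law, does the same for the selection criterion, and shows that both bounds are sharp.

### 2.1 Nested Families of Kernels

Let $y=\boldsymbol\varepsilon/\sigma\in\mathbb R^n$ be the standardized residual vector. For a positive semidefinite matrix $K$, put
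$$
S_K:=K(I+K)^{-1},\qquad \ell_K(y):=y^\top S_Ky-\log\det(I+K).
$$
If $K=\boldsymbol K/(n\lambda)$ for a Gram matrix $\boldsymbol K$, then $S_Ky$ is the KRR fit and $\sigma^2y^\top S_Ky$ is the second projection statistic of Li (2025). Moreover $\ell_K=2\log(\varphi_{I+K}/\varphi)$.

A **chain** is a set of positive semidefinite matrices that contains $0$ and is totally ordered by $\preceq$. It may be infinite and unbounded. Three examples are:

- The ridge path $\{\boldsymbol K/(n\lambda):0<\lambda\le\infty\}$ of any kernel.
- The bandwidth path $\{0\}\cup\{a\gamma^{d/2}\boldsymbol K_\gamma:\gamma>0\}$ of the Gaussian kernel $e^{-\gamma\|x-x'\|^2}$ on $\mathbb R^d$, for fixed $a>0$. It is nested because the spectral density, proportional to $e^{-\|\omega\|^2/(4\gamma)}$, increases with $\gamma$.
- The partial sums of any feature expansion.

Given chains $\mathcal K_1,\dots,\mathcal K_k$, define
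$$
\mathcal K:=\{K_1+\dots+K_k:\ K_j\in\mathcal K_j\},\qquad \Lambda(y):=\sup_{K\in\mathcal K}\ell_K(y).
$$
This covers multiple-kernel ridge regression, and additive models with one tuning parameter per component.

We call the chains **commuting** if all matrices in $\bigcup_j\mathcal K_j$ commute. This holds for stationary kernels on a periodic grid, and for spectral filters of a single Gram matrix.

**Assumption 1.** The chains depend only on the covariates. Given the covariates, $y\sim N(0,\Sigma)$ with $\Sigma\preceq I$.

Thus the errors are Gaussian, and $\sigma^2$ is their variance or a known upper bound on it.

### 2.2 The Wilks Inequality

**Theorem 1.** *Under Assumption 1, for every $x\ge0$,*
$$
\mathbb P(\Lambda>2x)\le C_k\,\bar F_k(x),
$$
*where*

1. *$C_k=1$ if $k\le2$;*
2. *$C_k=1$ for every $k$ if the chains commute;*
3. *$C_k=(8k)^{3k}$ in all other cases.*

*Proof.* See Appendix A.2.

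Let $q_\alpha$ be the $(1-\alpha/C_k)$-quantile of $\chi^2_{2k}$. Since $\ell_{\hat K}\le\Lambda$ for every $\hat K\in\mathcal K$, the next statement follows at once.

**Corollary 1 (Any selector).** *Under Assumption 1, let $\hat K\in\mathcal K$ be any measurable function of the data. The test that rejects when*
$$
y^\top S_{\hat K}\,y>\log\det(I+\hat K)+q_\alpha
$$
*has level $\alpha$.*

The selector may be leave-one-out or $V$-fold cross-validation, or maximum marginal likelihood. It needs no grid and no lower bound on the ridge parameters. For $\alpha=0.05$, we have $q_\alpha=5.99$ with one chain and $q_\alpha=9.49$ with two. By comparison, a union bound over $N$ values of each parameter gives $2\log(1/\alpha)+2k\log N$, which diverges as the grid is refined.

### 2.3 The Selection Criterion

The improvement in the criterion of Mallows (1973) over the null fit, in units of $\sigma^2$, is
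$$
G_K(y):=\|y\|^2-\|y-S_Ky\|^2-2\operatorname{tr}S_K .
$$
Under homoskedasticity, the null limit of the leave-one-out criterion in Li (2025, Section 4.2) is $-\sigma^2G_K$ in its infinite-dimensional form, evaluated at projected white noise. This motivates the next theorem but is not used in its proof.

**Theorem 2.** *Under Assumption 1, if the chains commute, then for every $k$ and $x\ge0$,*
$$
\mathbb P\Big(\sup_{K\in\mathcal K}G_K>4x\Big)\le\bar F_k(x).
$$

*Proof.* See Appendix A.3.

In particular, suppose the model is correct. Tuning $k$ commuting penalties then lowers Mallows' criterion by at most $4k\sigma^2$ on average, whatever the spectra. The factor $4$ is the temperature in the exponential weighting of Leung and Barron (2006).

### 2.4 Sharpness

**Theorem 3.** *Let $y\sim N(0,I)$, $k\ge1$ and $x>0$. The suprema of $\mathbb P(\Lambda>2x)$ and of $\mathbb P(\sup_KG_K>4x)$, over all $n$ and all $k$-tuples of commuting chains, both equal $\bar F_k(x)$.*

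*Proof.* See Appendix A.4.

The extremal chains are partial sums of many weak features. We do not claim that $\chi^2_{2k}$ is sharp within the smaller class of ridge paths.

## 3 Estimation Effects and Heteroskedasticity

This section removes the assumptions that $\theta_0$ and the error law are known, first in finite samples and then asymptotically.

### 3.1 Finite Samples

Consider a linear regression with independent Gaussian errors of variance at most $\sigma^2$. The least squares residuals have covariance $\preceq\sigma^2I$. Assumption 1 therefore holds for them, with any number of regressors.

For general models we normalize by the residuals and minimize over $\theta$. Let $D_\theta=\operatorname{diag}(\varepsilon(S_i;\theta))$, write $\Omega=D_\theta KD_\theta$, and set
$$
\Lambda^{\rm sn}(\theta):=\sup_{K\in\mathcal K}\Big\{\frac2\pi\,\mathbf 1^\top S_\Omega\mathbf 1-\log\det(I+\Omega)\Big\}.
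$$

**Proposition 1.** *Suppose that the chains depend only on the covariates. Suppose also that, given the covariates, the $\varepsilon(S_i;\theta_0)$ are independent and symmetric about zero. Then for $x>0$,*
$$
\mathbb P\Big(\inf_{\theta\in\Theta}\Lambda^{\rm sn}(\theta)>2x\Big)\le e\,C_k\bar F_k(x),
$$
*with $C_k=1$ for $k\le2$ and $C_k=(8k)^{3k}$ otherwise.*

*Proof.* See Appendix A.5.

No moment condition or identification condition is needed, and the regressors may be endogenous. The price is the pair of constants $2/\pi$ and $e$.

### 3.2 Large Samples

Both constants, and the symmetry assumption, disappear in the asymptotic framework of Escanciano (2024) and Li (2025).

Let $\mathcal H$ be a separable Hilbert space. Let $\mathcal T_1,\dots,\mathcal T_k$ be fixed chains of positive operators on $\mathcal H$ with uniformly bounded norms, and let $\mathcal T$ be their sum. For $m\in\mathcal H$ and a positive trace-class operator $V$, define
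$$
\Lambda(m,V):=\sup_{T\in\mathcal T}\Big\{\big\langle T^{1/2}m,(I+T^{1/2}VT^{1/2})^{-1}T^{1/2}m\big\rangle-\log\det(I+T^{1/2}VT^{1/2})\Big\}.
$$

**Assumption 2.** Under $H_0$, $\hat m_n\xrightarrow{d}N(0,V)$ in $\mathcal H$. The positive trace-class operators $\hat V_n$ converge to $V$ in trace norm, in probability.

**Theorem 4.** *Under Assumption 2, for $x>0$,*
$$
\limsup_{n\to\infty}\mathbb P\big(\Lambda(\hat m_n,\hat V_n)>2x\big)\le C_k\bar F_k(x).
$$
*Here $C_k=1$ if $k\le2$ or if the operators $V^{1/2}TV^{1/2}$, $T\in\bigcup_j\mathcal T_j$, commute. Otherwise $C_k=(8k)^{3k}$.*

*Proof.* See Appendix A.6.

In the leading case, $\mathcal H$ is the direct sum of $k$ reproducing kernel Hilbert spaces and $T=\operatorname{diag}(\lambda_1^{-1},\dots,\lambda_k^{-1})$, with $\lambda_j\in[\lambda_L,\infty]$ and $\lambda_L>0$. With $\hat\psi_i$ the Neyman-projected features,
$$
\hat m_n=n^{-1/2}\sum_i\hat\varepsilon_i\hat\psi_i,\qquad \hat V_n=n^{-1}\sum_i\hat\varepsilon_i^2\,\hat\psi_i\otimes\hat\psi_i .
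$$
The first part of Assumption 2 is then the projected central limit theorem of Li (2025, Section 3.1). The second is consistency of the robust covariance estimator.

If $\hat\Pi$ is the empirical Neyman projection, the statistic equals
$$
\sup_{\lambda}\big\{\mathbf 1^\top S_\Omega\mathbf 1-\log\det(I+\Omega)\big\},\qquad \Omega=D_{\hat\theta}\Big(\sum_{j=1}^k\frac{\hat\Pi\boldsymbol K_j\hat\Pi}{n\lambda_j}\Big)D_{\hat\theta}.
$$
With two kernels, both ridge parameters can thus be tuned on the full sample and the result compared with a $\chi^2_4$ quantile.

## 4 Nuisance Parameter Selection: Power and the Bandwidth

This section compares same-sample tuning with sample splitting, and then shows where the inequality stops.

### 4.1 Power and the Split Ratio

For a signal $h\in\mathbb R^n$, let
$$
B(h):=\inf_{K\in\mathcal K}\big\{h^\top(I+K)^{-1}h+\log\det(I+K)\big\}.
$$
This is the best available trade-off between signal left uncaptured and complexity.

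**Proposition 2.** *Let $y\sim N(h,I)$ and $q\ge0$. If $\|h\|^2>B(h)+q$, then*
$$
\mathbb P(\Lambda>q)\ge\Phi\Big(\frac{\|h\|^2-B(h)-q}{2\|h\|}\Big).
$$

*Proof.* See Appendix A.7.

Thus the test at level $\alpha$ has power at least $\Phi(z)$, for $z>0$, once
$$
\|h\|^2-2z\|h\|\ge B(h)+q_\alpha .
$$

Now take any split test that has level $\alpha$ given its selection sample, and suppose that sample carries a share $c$ of $\|h\|^2$. By the Neyman–Pearson lemma, power $\Phi(z)$ requires
$$
(1-c)\|h\|^2\ge(z_\alpha+z)^2,\qquad z_\alpha=\Phi^{-1}(1-\alpha).
$$

As $\alpha\to0$ with $k$ and $z$ fixed, both $q_\alpha$ and $z_\alpha^2$ are asymptotic to $2\log(1/\alpha)$. Along signals with $B(h)=o(\|h\|^2)$, the same-sample test therefore needs, to first order, no more signal energy than the test that knows $h$. Every split test needs $1/(1-c)$ times as much. This comparison concerns small levels, and we claim no uniform dominance at $\alpha=0.05$.

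### 4.2 Tuning the Bandwidth and the Ridge Parameter Together

The family $a\gamma^{d/2}\boldsymbol K_\gamma$ increases in both $a$ and $\gamma$, but it is not a sum of two chains. The difference matters.

**Proposition 3.** *Let $\boldsymbol K_\gamma$ be the Gaussian Gram matrix.*

1. *Let $y\sim N(0,I)$. For every $x$ and every $\eta>0$ there are $n$ and distinct design points on the real line such that*
$$\mathbb P\Big(\sup_{\gamma,\lambda>0}\ell_{\boldsymbol K_\gamma/(n\lambda)}>x\Big)>1-\eta .$$
2. *Under Assumption 1, for every design, every probability measure $w$ on $(0,\infty)$ and every $\alpha\in(0,1)$,*
$$\mathbb P\Big(\sup_{\lambda>0}\int\exp\big(\tfrac12\ell_{\boldsymbol K_\gamma/(n\lambda)}\big)\,w(d\gamma)>\frac1\alpha\Big)\le\alpha .$$

*Proof.* See Appendix A.7.

## 5 Conclusion

For Gaussian errors with known variance, tuning a sum of $k$ nested kernels on the testing sample has a cost that depends on $k$ alone. For two families, or for commuting families, the worst-case null law is exactly $\chi^2_{2k}$.

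Two questions remain open. We do not know whether $C_k=1$ for three or more noncommuting chains. We have also not extended Theorem 2 to noncommuting chains.

**Practical guidance.** With one or two nested components, or any number of commuting ones, tune on the full sample and use Corollary 1. If the error law is unknown, use Theorem 4 under its conditions. If the bandwidth and the ridge parameter of one kernel are both uncertain, average over the first and maximize over the second. For three or more noncommuting components, our constant shows that the critical value is bounded, but it is too large to use, and the null law should be simulated.

## Appendix A. Proofs of the Main Results

Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to $y\sim N(0,I)$. We write $b=e^x$ and $L_K=\varphi_{I+K}/\varphi$. Each $L_K$ is even and convex.

### A.1 Auxiliary Lemmas

Lemma 1 is used in every case of Theorem 1. Lemma 2 enters cases 1 and 3, Lemma 3 enters case 2 and Theorem 2, and Lemma 4 enters case 3.

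We use two published facts.

- **Anderson (1955).** If $f\ge0$ is integrable, even and log-concave, and $A$ is symmetric and convex, then $\int_Af(y-z)\,dy\le\int_Af(y)\,dy$ for all $z$.
- **Prékopa (1973).** Marginals of log-concave functions are log-concave.

Let $\mathcal U$ be the class of finite sums of bounded, integrable, even, log-concave functions. By Prékopa's theorem, $\mathcal U$ is closed under convolution, and under convolution with $N(0,\Delta)$ for any $\Delta\succeq0$. By Anderson's theorem,
$$
\int_AU*N(0,\Delta)\le\int_AU\qquad\text{for }U\in\mathcal U\text{ and }A\text{ symmetric and convex.}\tag{1}
$$

**Lemma 1 (First passage).** *Let $M_0,\dots,M_N\ge0$ be measurable. Put $M=\max_rM_r$ and $A_r=\{\max_{i\le r}M_i\le b\}$. Suppose that integrable functions $U_r\ge M_r\varphi$ satisfy $\int_{A_{r-1}}U_r\le\int_{A_{r-1}}U_{r-1}$ for $1\le r\le N$. Then*
$$
b\,\mathbb P(M>b)\le b\,\mathbb P(M_0>b)+\int_{A_0}U_0-\int_{A_N}U_N .
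$$

*Proof.* On $A_{r-1}\setminus A_r$ we have $M_r>b$, and hence $b\varphi\le U_r$. Therefore
$$
b\,\mathbb P(A_{r-1}\setminus A_r)\le\int_{A_{r-1}}U_r-\int_{A_r}U_r\le\int_{A_{r-1}}U_{r-1}-\int_{A_r}U_r .
$$
Sum over $r$. ∎

**Lemma 2 (Envelope of a chain).** *If $\Sigma_0\preceq\dots\preceq\Sigma_N$ are positive definite, then $\max_s\varphi_{\Sigma_s}\in\mathcal U$.*

*Proof.* Write $p_s=\varphi_{\Sigma_s}$. Put $g_s=\max_{r>s}p_r/p_s$ for $s<N$, and $g_N=0$. For $r>s$ we have $\Sigma_s^{-1}-\Sigma_r^{-1}\succeq0$, so $g_s$ is even and convex. Hence $(1-g_s)_+$ is concave on the convex set where it is positive, and so it is log-concave. By telescoping,
$$
\max_sp_s=\sum_s\Big(\max_{r\ge s}p_r-\max_{r>s}p_r\Big)=\sum_sp_s\,(1-g_s)_+ ,
$$
where an empty maximum is zero. Each summand is bounded, integrable, even and log-concave. ∎

Call a set $A$ *solid* if $y\in A$ and $|y_i'|\le|y_i|$ for all $i$ together imply $y'\in A$.

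**Lemma 3 (Envelope of a diagonal family).** *Let $\psi:[0,\infty)\to[1,\infty)$ be such that $\log\psi$ is nondecreasing and concave. For $\kappa\in[0,\infty)^n$, let $p_\kappa$ be the density of $N(0,\operatorname{diag}\psi(\kappa_i))$. For every finite set $\mathcal F\subset[0,\infty)^n$, every $\delta\in[0,\infty)^n$ and every closed solid set $A$,*
$$
\int_A\max_{\kappa\in\mathcal F}p_{\kappa+\delta}\le\int_A\max_{\kappa\in\mathcal F}p_\kappa .
$$

*Proof.* Adding $\delta$ one coordinate at a time, we may assume that it has a single nonzero entry. Fix the other coordinates of $y$. The section of $A$ is then empty or a symmetric interval with half-length $R\le\infty$, and the other coordinates contribute positive weights $c_s$.

Order the elements of $\mathcal F$ so that the relevant entries satisfy $\kappa^{(1)}\le\dots\le\kappa^{(N)}$. Put $\sigma_s^2=\psi(\kappa^{(s)})$ and $\tau_s^2=\psi(\kappa^{(s)}+\delta)$. By symmetry it suffices to prove
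$$
\int_0^R\max_sc_s\varphi_{\tau_s^2}\le\int_0^R\max_sc_s\varphi_{\sigma_s^2}.
$$

For $r<s$, the ratio $\varphi_{\tau_s^2}/\varphi_{\tau_r^2}$ is nondecreasing on $[0,\infty)$. So the largest index attaining the maximum on the left is a nondecreasing function of the argument. It partitions $[0,R)$ into consecutive intervals $J_1,\dots,J_N$, some of which may be empty.

Put $\rho_s=\sigma_s/\tau_s\le1$. Concavity of $\log\psi$ makes $\rho_s$ nondecreasing in $s$. The rescaled intervals $\rho_sJ_s$ are therefore disjoint and lie in $[0,R)$. Since
$$
\int_{J_s}\varphi_{\tau_s^2}=\int_{\rho_sJ_s}\varphi_{\sigma_s^2},
$$
multiplying by $c_s$ and summing proves the claim. ∎

For $0\preceq a\preceq a'$, define
$$
D(a,a')=(I+a)^{-1/2}(a'-a)(I+a)^{-1/2},\qquad \beta(a,a')=-\log\int\sqrt{\varphi_{I+a}\,\varphi_{I+a'}} .
$$

**Lemma 4 (Affinity along a chain).** *For $0\preceq a\preceq a'$:*

1. *$\beta(0,a')\ge\beta(0,a)+\beta(a,a')$.*
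2. *If $\|D(a,a')\|_F\ge\delta$ with $0<\delta\le1/4$, then $\beta(a,a')\ge\delta^2/24$.*

*Proof.* A Gaussian integral gives
$$
\beta(a,a')=\tfrac12\log\det\Big(I+\frac{a+a'}2\Big)-\tfrac14\log\det(I+a)-\tfrac14\log\det(I+a').
$$
With $\Delta=(a'-a)/2$, it follows that
$$
2\{\beta(0,a')-\beta(0,a)-\beta(a,a')\}=\log\frac{\det(I+a/2+\Delta)}{\det(I+a/2)}-\log\frac{\det(I+a+\Delta)}{\det(I+a)} .
$$
The right side is nonnegative. Indeed, for $P\succ0$,
$$
\log\frac{\det(P+\Delta)}{\det P}=\int_0^1\operatorname{tr}\{(P+t\Delta)^{-1}\Delta\}\,dt,
$$
which is nonincreasing in $P$. This proves the first claim.

If $d_i\ge0$ are the eigenvalues of $D(a,a')$, then
$$
\beta(a,a')=\tfrac14\sum_i\log\Big(1+\frac{d_i^2}{4(1+d_i)}\Big).
$$
This is increasing in each $d_i$, so we may rescale to $\sum_id_i^2=\delta^2$. Then $d_i\le1/4$, and
$$
4\beta(a,a')\ge\log(1+\delta^2/5)\ge\delta^2/6 . \qquad∎
$$

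### A.2 Proof of Theorem 1

**Reductions.** The set $\{\Lambda\le2x\}$ is closed, symmetric and convex. If $\Sigma\preceq I$ is positive definite, (1) shows that this set has at least as much mass under $N(0,\Sigma)$ as under $N(0,I)$. For singular $\Sigma$, apply this to $(1-\eta)\Sigma+\eta I$ and let $\eta\downarrow0$, using that the set is closed. We may therefore take $\Sigma=I$.

Since $\ell_K$ is continuous in $K$, each chain can be replaced by a countable dense subset containing $0$. By monotone convergence we may then take the chains to be finite. Put $M=e^{\Lambda/2}=\max_{K\in\mathcal K}L_K$.

Write the last chain as $0=K(0)\preceq\dots\preceq K(N)$. Let $\mathcal F=\mathcal K_1+\dots+\mathcal K_{k-1}$, with $\mathcal F=\{0\}$ if $k=1$. Set
$$
Q_r=\max_{K\in\mathcal F}\varphi_{I+K+K(r)},\qquad M_r=Q_r/\varphi .
$$
Then $M=\max_rM_r$, and $M_0$ is the maximal likelihood ratio for the first $k-1$ chains. The sets $A_r$ of Lemma 1 are symmetric and convex.

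**The basic recursion.** Suppose that $U\in\mathcal U$ satisfies $U\ge Q_0$. Put $U_r=U*N(0,K(r))\in\mathcal U$. For each $K\in\mathcal F$,
$$
U_r\ge\varphi_{I+K}*N(0,K(r))=\varphi_{I+K+K(r)},
$$
so $U_r\ge Q_r$. Also $U_r=U_{r-1}*N(0,K(r)-K(r-1))$, so (1) gives the other hypothesis of Lemma 1. Hence
$$
b\,\mathbb P(M>b)\le b\,\mathbb P(M_0>b)+\int_{\{M_0\le b\}}U .\tag{2}
$$

**One chain.** Here $M_0=1$, and we take $U=\varphi$. Keeping the last term of Lemma 1 gives, for $b\ge1$,
$$
b\,\mathbb P(M>b)\le\mathbb E\big[L_{K(N)}\mathbf 1\{M>b\}\big]\le1 .\tag{3}
$$
This is the theorem for $k=1$.

The first inequality in (3) is trivial for $b<1$, because $M\ge1$. Integrating it over $b>0$ gives $\mathbb EM^2\le2\,\mathbb E[L_{K(N)}M]$. If $\|K(N)\|_F\le1/2$, then every $L_{K(r)}$ is square integrable, and the Cauchy–Schwarz inequality gives
$$
\mathbb EM^2\le4\,\mathbb EL_{K(N)}^2=4\det(I-K(N)^2)^{-1/2}\le4\,(3/4)^{-1/2}<2.15^2 .\tag{4}
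$$

**Two chains.** By Lemma 2 we may take $U=Q_0$ in (2). Then, using (3) for $M_0$,
$$
b\,\mathbb P(M>b)\le\mathbb E\min(M_0,b)=1+\int_1^b\mathbb P(M_0>t)\,dt\le1+x .
$$
Since $\bar F_2(x)=e^{-x}(1+x)$, this proves case 1.

**Commuting chains.** We prove a more general statement, which also yields Theorem 2. Diagonalize all the matrices in one orthonormal basis. This leaves $N(0,I)$ unchanged. Identify each $K$ with its vector of eigenvalues $\kappa$.

Let $\psi$ be as in Lemma 3, with $\psi(0)=1$, and put $M^\psi=\max_{\kappa\in\mathcal K}p_\kappa/\varphi$. We claim that
$$
b\,\mathbb P(M^\psi>b)\le\sum_{i=0}^{k-1}\frac{x^i}{i!}\qquad(x\ge0).\tag{5}
$$

Define $Q_r$ and $M_r$ as above, with $p_\kappa$ in place of $\varphi_{I+K}$. Since $\psi\ge1$, each ratio $p_\kappa/\varphi$ is nondecreasing in every $|y_i|$. The sets $A_r$ are therefore closed and solid. Lemma 3 gives $\int_{A_{r-1}}Q_r\le\int_{A_{r-1}}Q_{r-1}$. Lemma 1 with $U_r=Q_r$ now yields
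$$
b\,\mathbb P(M^\psi>b)\le\mathbb E\min(M_0,b)=1+\int_0^xe^z\,\mathbb P(M_0>e^z)\,dz .
$$
For $k=1$ the integral vanishes. For $k\ge2$, the induction hypothesis bounds the integrand by $\sum_{i\le k-2}z^i/i!$, and (5) follows. Taking $\psi(\kappa)=1+\kappa$ proves case 2.

**General chains.** Let $m=k-1\ge2$. We construct a majorant $U\in\mathcal U$ of $Q_0$ and bound its integral over $A_0=\{M_0\le b\}$.

*Step 1: cells.* Put $\delta=1/(2m)$. For $j\le m$, let $a_{j,0}=0$. Let $a_{j,r+1}$ be the smallest element $a'\succeq a_{j,r}$ of $\mathcal K_j$ with $\|D(a_{j,r},a')\|_F>\delta$, as long as one exists.

These points cut $\mathcal K_j$ into cells $J_{j,r}$, where $J_{j,r}$ has least element $a_{j,r}$. Every $K\in J_{j,r}$ satisfies $\|D(a_{j,r},K)\|_F\le\delta$. By Lemma 4,
$$
\beta(0,a_{j,r})\ge\frac{r}{96m^2}.\tag{6}
$$

*Step 2: the majorant.* Share the noise equally among the $m$ chains, so that
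$$
\varphi_{I+K_1+\dots+K_m}=\varphi_{I/m+K_1}*\dots*\varphi_{I/m+K_m}.
$$
Let $Q_{j,r}=\max_{K\in J_{j,r}}\varphi_{I/m+K}$, which belongs to $\mathcal U$ by Lemma 2. Define
$$
U=\sum_{\boldsymbol r}U_{\boldsymbol r},\qquad U_{\boldsymbol r}=Q_{1,r_1}*\dots*Q_{m,r_m},
$$
where the sum runs over all $m$-tuples of cells. Then $U\in\mathcal U$ and $U\ge Q_0$.

*Step 3: one cell.* Fix a cell, let $a=a_{j,r}$, and write $Q_{j,r}=R_{j,r}\,\varphi_{I/m+a}$. After whitening by $I/m+a$, the function $R_{j,r}$ is the maximal likelihood ratio of the chain
$$
D'(K)=(I/m+a)^{-1/2}(K-a)(I/m+a)^{-1/2},\qquad K\in J_{j,r}.
$$
Since $(I/m+a)^{-1}\preceq m(I+a)^{-1}$, we have
$$
\|D'(K)\|_F\le m\,\|D(a,K)\|_F\le\tfrac12 .
$$
By (4), $R_{j,r}$ has $L^2$ norm at most $2.15$ under $N(0,I/m+a)$.

*Step 4: a tuple of cells.* Let $Z_j\sim N(0,I/m+a_{j,r_j})$ be independent. By the Cauchy–Schwarz inequality and independence,
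$$
\int_{A_0}U_{\boldsymbol r}=\mathbb E\Big[\prod_jR_{j,r_j}(Z_j)\,\mathbf 1\Big\{\sum_jZ_j\in A_0\Big\}\Big]\le2.15^m\,\mathbb P\Big(\sum_jZ_j\in A_0\Big)^{1/2}.
$$
The sum $\sum_jZ_j$ has law $N(0,I+\sum_ja_{j,r_j})$. Fix $j$ and put $a=a_{j,r_j}$. By (1) and the inclusion $A_0\subset\{L_a\le b\}$,
$$
\mathbb P\Big(\sum_iZ_i\in A_0\Big)\le\int_{\{L_a\le b\}}\varphi_{I+a}\le\sqrt b\int\sqrt{\varphi\,\varphi_{I+a}}=e^{x/2-\beta(0,a)} .
$$
With $\rho=192m^2$, inequality (6) now gives
$$
\int_{A_0}U_{\boldsymbol r}\le2.15^m\min\Big\{1,\ \exp\Big(\frac x4-\frac{\max_jr_j}{\rho}\Big)\Big\}.
$$

*Step 5: summation.* Let $\xi$ be a standard exponential variable. The last minimum equals $\mathbb P\{\max_jr_j\le\rho(x/4+\xi)\}$. Its sum over all $\boldsymbol r\in\{0,1,\dots\}^m$ is therefore at most
$$
\mathbb E\{1+\rho(x/4+\xi)\}^m=\rho^m\,m!\sum_{i=0}^m\frac{(x/4+1/\rho)^i}{i!}\le\rho^m\,m!\,e^{1/\rho}\sum_{i=0}^m\frac{x^i}{i!}.
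$$
Since $2.15\cdot192\cdot e^{1/\rho}<512$ and $m!\le m^m$, we obtain
$$
\int_{A_0}U\le(8m)^{3m}\,b\,\bar F_k(x).
$$

By induction on $k$, starting from case 1,
$$
\mathbb P(M_0>b)\le(8m)^{3m}\bar F_m(x)\le(8m)^{3m}\bar F_k(x).
$$
Hence (2) gives
$$
\mathbb P(M>b)\le2(8m)^{3m}\bar F_k(x)\le(8k)^{3k}\bar F_k(x).
$$
This proves case 3. ∎

### A.3 Proof of Theorem 2

The function $G_K(y)=y^\top(2S_K-S_K^2)y-2\operatorname{tr}S_K$ is even and convex in $y$, and continuous in $K$. The reductions of Appendix A.2 therefore apply.

In the common eigenbasis, with $u_i=1/(1+\kappa_i)$,
$$
G_K(y)=\sum_i\{(1-u_i^2)y_i^2-2(1-u_i)\}.
$$
Take $\psi(\kappa)=2/(1+u^2)$, where $u=1/(1+\kappa)$. Then $\psi(0)=1$ and
$$
(\log\psi)'(\kappa)=\frac{2u^3}{1+u^2}.
$$
This derivative is positive and increasing in $u$, hence decreasing in $\kappa$. So $\psi$ satisfies the conditions of Lemma 3.

The function $u\mapsto\log\{(1+u^2)/2\}-(u-1)$ is nonincreasing and vanishes at $u=1$. It is therefore nonnegative on $[0,1]$, and
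$$
2\log\frac{p_\kappa}{\varphi}=\sum_i\Big\{\frac{1-u_i^2}2\,y_i^2+\log\frac{1+u_i^2}2\Big\}\ge\frac12G_K(y).
$$
Thus $\sup_KG_K\le4\log M^\psi$, and (5) completes the proof. ∎

### A.4 Proof of Theorem 3

The upper bounds are Theorems 1 and 2. For the lower bounds, fix $T>0$ and $\epsilon>0$. Let $N=\lfloor2T/\epsilon^2\rfloor$ and $n=kN$, and split the coordinates into $k$ blocks of length $N$.

Let $\mathcal K_j=\{\epsilon P_{j,s}:0\le s\le N\}$, where $P_{j,s}$ projects onto the first $s$ coordinates of block $j$. These chains commute.

Put $v=\epsilon/(1+\epsilon)$. Then $\Lambda/2$ and $\sup_KG_K/4$ are each a sum of $k$ independent maxima of $N$-step random walks. Their increments are, respectively,
$$
\tfrac12\{vy_i^2-\log(1+\epsilon)\}\qquad\text{and}\qquad\tfrac14\{(2v-v^2)y_i^2-2v\}.
$$
Both are affine in $y_i^2$. As $\epsilon\to0$, both have mean $-(1+o(1))\epsilon^2/4$ and variance $(1+o(1))\epsilon^2/2$.

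By Donsker's theorem, each maximum converges in law to $\max_{t\le T}(W_t-t/2)$, where $W$ is a Brownian motion. As $T\to\infty$ this increases to a standard exponential variable. The sum of $k$ independent such variables has tail $\bar F_k$. ∎

### A.5 Proof of Proposition 1

It suffices to bound $\Lambda^{\rm sn}(\theta_0)$. Write $D_{\theta_0}=\operatorname{diag}(s)\,|D|$, assigning independent random signs to any zero residuals. Given $|D|$, the vector $s$ consists of independent Rademacher signs. Conjugating by $\operatorname{diag}(s)$ shows that
$$
\Lambda^{\rm sn}(\theta_0)=\Lambda\big(\sqrt{2/\pi}\,s\big),
$$
where $\Lambda$ is computed from the chains $|D|\mathcal K_j|D|$.

Condition on $|D|$. If $Z\sim N(0,I)$ has signs $s$, then $\mathbb E[Z\mid s]=\sqrt{2/\pi}\,s$. Extend $\bar F_k$ by $1$ on the negative half-line. Since $\Lambda$ is convex, the inequalities of Markov and Jensen and Theorem 1 give, for every $t<x$,
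$$
\mathbb P\big(\Lambda^{\rm sn}(\theta_0)>2x\big)\le\frac{\mathbb E(\Lambda(Z)/2-t)_+}{x-t}\le\frac{C_k}{x-t}\int_t^\infty\bar F_k(z)\,dz .
$$

We finish with the tail comparison device of Pinelis (1998). The function $\bar F_k$ is log-concave on $\mathbb R$, being the survival function of a log-concave density. With $\eta=-(\log\bar F_k)'(x)>0$, it follows that
$$
\bar F_k(z)\le\bar F_k(x)\,e^{-\eta(z-x)}\qquad\text{for all }z .
$$
Choosing $t=x-1/\eta$ gives the bound $e\,C_k\bar F_k(x)$. ∎

### A.6 Proof of Theorem 4

Let $\bar t=\sup_{T\in\mathcal T}\|T\|$. On positive operators, $\log\det(I+\cdot)$ is 1-Lipschitz in the trace norm $\|\cdot\|_1$. Together with the resolvent identity, this gives
$$
|\Lambda(m,V)-\Lambda(m',V')|\le\bar t\,\|m-m'\|(\|m\|+\|m'\|)+(\bar t^{\,2}\|m'\|^2+\bar t)\,\|V-V'\|_1 .
$$
So $\Lambda$ is continuous, and $\Lambda(\hat m_n,\hat V_n)\xrightarrow{d}\Lambda(m,V)$ with $m\sim N(0,V)$.

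If $\mathcal H$ is finite-dimensional, take $N=\dim\mathcal H$ below and omit the limit. Choose an orthonormal basis $(e_i)$ of $\mathcal H$. In the commuting case, take a common eigenbasis of the compact self-adjoint operators $V^{1/2}TV^{1/2}$.

Define $E_N:\mathbb R^N\to\mathcal H$ by $E_Nz=\sum_{i\le N}z_iV^{1/2}e_i$, and let $Z\sim N(0,I_N)$. As $N\to\infty$,
$$
E_NZ\xrightarrow{d}m,\qquad E_NE_N^*\to V\ \text{ in trace norm}.
$$
By the push-through identity and the determinant identity $\det(I+PP^*)=\det(I+P^*P)$,
$$
\Lambda(E_NZ,E_NE_N^*)=\sup_{T\in\mathcal T}\ell_{E_N^*TE_N}(Z).
$$
The sets $E_N^*\mathcal T_jE_N$ are chains, and they are diagonal in the commuting case. Theorem 1 applies for each $N$. The portmanteau theorem for open sets then gives
$$
\mathbb P\big(\Lambda(m,V)>2x\big)\le C_k\bar F_k(x).
$$
Since $\bar F_k$ is continuous, the same bound holds for $\mathbb P(\Lambda(m,V)\ge2x)$ when $x>0$. The portmanteau theorem for closed sets completes the proof. ∎

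### A.7 Proofs of Propositions 2 and 3

**Proposition 2.** Write $y=h+Z$. Take $K\in\mathcal K$ such that
$$
B_K:=h^\top(I+K)^{-1}h+\log\det(I+K)<\|h\|^2-q .
$$
Since $Z^\top S_KZ\ge0$,
$$
\Lambda(y)\ge\ell_K(h+Z)\ge\|h\|^2-B_K+2h^\top S_KZ .
$$
The last term is centered normal with standard deviation at most $2\|h\|$. Hence
$$
\mathbb P(\Lambda>q)\ge\Phi\Big(\frac{\|h\|^2-B_K-q}{2\|h\|}\Big).
$$
Let $B_K\downarrow B(h)$. ∎

**Proposition 3, part 1.** Let $n=2^J$ and $0<\epsilon<1/2$. Take the design points $\sum_{l=1}^J\omega_l\epsilon^l$, for $\omega\in\{0,1\}^J$. Two points whose digits first differ at position $l$ are at distance $\epsilon^l(1+O(\epsilon))$.

Put $\gamma_j=\epsilon^{-2j-1}$. As $\epsilon\to0$, the Gram matrix $\boldsymbol K_{\gamma_j}$ converges to $2^{J-j}P_j$. Here $P_j$ projects onto the vectors that depend only on the first $j$ digits. These projections are nested, and $P_j$ has rank $N_j=2^j$. Jointly in $j$, the variables $\|P_jy\|^2$ are thus distributed as the partial sums $\Gamma_j$ of the first $N_j$ terms of one i.i.d. $\chi^2_1$ sequence.

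With $g(v)=v-\log(1+v)$,
$$
\sup_{t>0}\ell_{tP_j}(y)=N_j\,g\big((\Gamma_j/N_j-1)_+\big).
$$
By the central limit theorem and Kolmogorov's zero–one law,
$$
\limsup_{j\to\infty}\frac{\Gamma_j-N_j}{\sqrt{2N_j}}=\infty\quad\text{almost surely}.
$$
For each fixed $z>0$, we have $N_j\,g(z\sqrt{2/N_j})\to z^2$. Hence $\max_{j\le J}\sup_t\ell_{tP_j}\to\infty$ in probability as $J\to\infty$.

Choose $J$ so that this maximum exceeds $x$ with probability greater than $1-\eta$. Since $\ell_K$ is continuous in $K$, Fatou's lemma gives the claim for all small $\epsilon$.

**Proposition 3, part 2.** The function
$$
\bar L_\lambda=\int L_{\boldsymbol K_\gamma/(n\lambda)}\,w(d\gamma)
$$
is even and convex in $y$. It is continuous in $\lambda$, by dominated convergence with the bound $L_K\le e^{\|y\|^2/2}$. As in Appendix A.2, we may take $\Sigma=I$ and a finite set $\infty=\lambda_0>\lambda_1>\dots>\lambda_N$.

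Apply Lemma 1 with $M_r=\bar L_{\lambda_r}$, $U_r=M_r\varphi$ and $b=1/\alpha$. Its hypothesis follows by applying (1) for each $\gamma$ and integrating against $w$. Since $M_0=1$, we obtain $b\,\mathbb P(M>b)\le1$. ∎
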